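# Dimension and facets of the length constrained K-drones rural postman polytope with spare drones

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Length Constrained K-vehicles Rural Postman Problem (LC K-RPP), $K$ drones based at a depot must service the required edges of a graph, and no route may be longer than $L$. Campbell, Corberán, Plana, Sanchis and Segura found the dimension and several families of facets of the polytope obtained by deleting the length constraints, under a 3-connectivity assumption.

We keep the length constraints. If the fleet has at least one drone more than necessary, we compute the dimension and affine hull of the polytope in polynomial time, for every connected graph and every $L$. For complete metric graphs we also give a closed formula. Without the assumption on the fleet, computing the dimension is NP-hard, even for four drones and with a solution at hand.

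With two spare drones, the facets that involve a single drone are exactly those of the polytope of one route, and the connectivity inequalities that induce facets can be recognized in polynomial time. For such fleets we prove that connectivity, parity, $p$-connectivity and K-C inequalities induce facets whenever $L$ exceeds an explicit bound and the graph satisfies conditions weaker than those used for the relaxation. In complete graphs these bounds depend only on the largest edge cost and on the parameters of the inequality.

**Keywords:** Drones, Rural Postman Problem, length constraints, dimension, facets.

## 1 Introduction

The Rural Postman Problem asks for a cheapest closed walk containing a prescribed set of edges. When the service is performed by drones, two features become important: a drone can fly directly between any two points, and its range is limited. The resulting problem for a fleet was introduced in [4] and studied in [5]. Its discrete version is the Length Constrained K-vehicles Rural Postman Problem (LC K-RPP).

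The work closest to ours is that of Campbell, Corberán, Plana, Sanchis and Segura [6], which builds on the single-vehicle studies [8, 9]. Its authors regard the dimension of the LC K-RPP polytope as very hard to determine, since it varies with the costs, the fleet size $K$ and the range $L$. They therefore delete the length constraints. They prove that the relaxed polytope is full-dimensional if the non-required edges form a 3-connected graph [6, Theorem 9], and that four families of inequalities induce facets of it [6, Theorems 16–19]. Whether these are facets of the original polytope is left open.

Related multi-drone models have since been studied in [7, 11, 12]. To our knowledge, the dimension and facets with the range constraints in place have not been determined. Among other problems, polyhedra with a resource limit have been studied for capacitated arc routing [3] and for simple cycles with a restricted number of edges [2, 14].

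We study the LC K-RPP polytope $P$ itself. Let $\kappa$ be the least number of drones for which the instance is feasible. Our results are the following.

- If $K\ge\kappa+1$, the dimension and affine hull of $P$ can be computed in polynomial time, for every connected graph and every $L$. There are closed formulas for complete metric graphs and for $L=\infty$. Moreover, all covering constraints induce facets.
- If $K=\kappa$ is allowed, computing the dimension is NP-hard. However, $P$ is still full-dimensional if $K\ge2$, the non-required graph is 3-edge-connected, and some solution leaves enough range unused.
- If $K\ge\kappa+2$, the facets of $P$ involving one drone are exactly the facets of the polytope of one route. One can then decide in polynomial time whether a given connectivity inequality induces a facet.
- If $K\ge\kappa+2$, the four families of [6] induce facets of $P$ under the bounds below. Each part of the underlying vertex partition must be a single vertex or 3-edge-connected in its non-required edges. The conditions on the edges between parts are given in Theorems 8–11.

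| Inequality | Sufficient range |
|---|---|
| connectivity | $L\ge 13D$ |
| parity, with edge set $F$ | $L\ge(2\lvert F\rvert+9)D$ |
| $p$-connectivity, for any $p\ge 2$ | $L\ge 19D$ |
| K-C, with edge set $F$ and $q+1$ parts | $L\ge(2\lvert F\rvert+6q)D$ |

Here $D$ is a parameter of the partition, equal in complete graphs to the largest cost of one edge. The bounds thus cover instances whose total workload is arbitrarily larger than $L$. Taking $L=\infty$, and treating $K=2$ separately, we recover Theorems 9 and 16–19 of [6] with fewer hypotheses.

Several tools are borrowed. The algorithm is the basis-growing method used by Tzeng [16] for probabilistic automata, run in order of increasing cost as in Dijkstra's algorithm. The passage from one drone to a fleet is analogous to that from one knapsack to several [13]. The use of 3-edge-connectivity and the shrinking of parts are standard in this area [1, 8, 10]; here we have to control the lengths of the routes that they produce.

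Section 2 fixes the model, Section 3 contains the polyhedral study, and Section 4 lists what remains open. The longer proofs are in the Appendix.

## 2 The Length Constrained K-RPP

Let $G=(V,E)$ be a connected loopless multigraph with depot $1$. Its edges are divided into a nonempty set $E_R$ of required edges and a set $E_{NR}$ of non-required edges. Each edge has a rational cost $c_e\ge0$, which for a required edge is its service cost. As in [6], every $e\in E_R$ has its own parallel edge $e'\in E_{NR}$, with $c_{e'}\le c_e$.

The instance is *metric* if $E_{NR}$ has exactly one edge between every two vertices and the costs of these edges satisfy the triangle inequality. The instances arising from drones are metric. We assume this property only where stated.

We write $(S:S')$ for the set of edges between $S$ and $S'$, and we put $\delta(S)=(S:V\setminus S)$ and $E(S)=(S:S)$. The subscripts $R$ and $NR$ select the required and non-required edges of a set, and $x(F)=\sum_{e\in F}x_e$.

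The formulation of [6] has binary variables $x_e^k$ ($e\in E$) and $y_e^k$ ($e\in E_{NR}$) for the first and second traversals of $e$ by drone $k$. With the convention $y_e^k=0$ for $e\in E_R$, its constraints are

$$(x^k+y^k)(\delta(v))\equiv0 \pmod 2,\qquad \forall v\in V,\ \forall k,\tag{1}$$

$$(x^k+y^k)(\delta(S))\ge 2x^k_f,\qquad \forall S\subseteq V\setminus\{1\},\ \forall f\in E(S),\ \forall k,\tag{2}$$

$$\sum_{e\in E}c_e(x_e^k+y_e^k)\le L,\qquad\forall k,\tag{3}$$

$$\sum_{k=1}^K x_e^k\ge1,\qquad\forall e\in E_R,\tag{4}$$

$$x_e^k\ge y_e^k,\qquad\forall e\in E_{NR},\ \forall k.\tag{5}$$

A *tour* is a binary vector $z=(x,y)$ satisfying (1), (2) and (5) for one drone. It has $n=|E_R|+2|E_{NR}|$ entries. Each tour has an *Euler walk*, that is, a closed walk from the depot that traverses every edge $e$ exactly $x_e+y_e$ times. The zero vector is a tour. A tour is *feasible* if its length $c(z)$ is at most $L$. A *solution* is a $K$-tuple of feasible tours satisfying (4).

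Let $Q$ be the convex hull of the feasible tours and $P$ the convex hull of the solutions. Since $0\in Q$, the affine hull of $Q$ is its linear span $\operatorname{lin}Q$. We assume that the least feasible fleet size $\kappa$ is finite. The relaxation studied in [6] is the case $L=\infty$, in which $\kappa=1$.

We often use the coordinates $(o,y)$, where $o_e=x_e-y_e$ indicates that $e$ is traversed exactly once. A linear form is then written

$$b(z)=\sum_{e\in E}b_eo_e+\sum_{e\in E_{NR}}B_ey_e .$$

A tour is *tight* for an inequality if it satisfies it with equality.

We will need to turn arbitrary walks into tours. A *bundle* is either a pair $\{e,e'\}$ with $e\in E_R$, or a single edge belonging to no such pair. Given a walk $W$ from the depot, start with all multiplicities equal to zero and process its traversals in order:

- A traversal of a non-required edge changes its multiplicity by the rule $0\to1$, $1\to2$, $2\to1$.
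- A traversal of a required edge $e$ changes its multiplicity by the rule $0\to1$, $1\to0$. In the second case, if $e'$ has multiplicity $0$, it receives multiplicity $2$.

Let $z(W)$ be the vector $(x,y)$ that represents the final multiplicities.

**Lemma 1** *If $W$ is closed, then $z(W)$ is a tour and $c(z(W))\le c(W)$. If $W$ is an Euler walk of a tour $z$, then $z(W)=z$.*

**Proof:** The multiplicity of each edge has the parity of its number of traversals. A bundle has positive total multiplicity exactly when $W$ uses it. Hence the resulting multigraph is even and connected to the depot. Since $c_{e'}\le c_e$, no step increases its cost by more than the cost of the edge traversed. The last assertion is immediate. ♦

In particular, a drone can stop servicing an edge $e$ by traversing $e'$ instead. This does not increase its length or affect its other required edges.

## 3 Polyhedral study of the LC K-RPP

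### 3.1 The one-drone polytope

Our first result determines $Q$ and some of its faces up to their affine hulls. Given an inequality $az\ge\alpha$, call a bundle *active* if one of its variables has a nonzero coefficient.

**Theorem 1** *For every instance, a basis of $\operatorname{lin}Q$ can be computed in polynomial time. More generally, fix an integer $r\ge0$. Let $az\ge\alpha$ be a rational inequality, valid for $Q$, whose tight feasible tours make at most $r$ traversals in total in active bundles. Then the affine hull of the face that it induces can be computed in polynomial time.*

**Proof:** Given in the Appendix. ♦

For metric instances the dimension can be read from the costs. Let $c_{uv}$ be the cost of the non-required edge $uv$, and put $\ell_v=c_{1v}$ and $\ell_1=0$. Let $N$ consist of all edges except the non-required edges at the depot, and define

$$U_1=\{e=uv\in N:\ \ell_u+c_e+\ell_v\le L\},$$

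$$U_2=\{e=uv\in E_{NR}:\ 2c_e+2\min(\ell_u,\ell_v)\le L\}.$$

Call a vertex $v\ne1$ *marked* if one of the following holds:

- (M1) There are edges $e=uv$ and $f=vw$ in $N$ with $u\ne w$ and $\ell_u+c_e+c_f+\ell_w\le L$.
- (M2) There are distinct $u,w\in V\setminus\{1,v\}$ with $2\ell_v+c_{vu}+c_{uw}+c_{wv}\le L$.

Let $H$ be the graph on $V\setminus\{1\}$ formed by the required edges $e=uv$ that satisfy $c_e+c_{e'}+2\min(\ell_u,\ell_v)\le L$. Let $\gamma$ be the number of bipartite components of $H$, isolated vertices included, that contain no marked vertex.

**Theorem 2** *For every metric instance and every $L$,*

$$\dim Q=|U_1|+|U_2|+|V|-1-\gamma .$$

*In particular, $Q$ is full-dimensional if $|V|\ge4$ and $L\ge4\max_e c_e$.*

**Proof:** Given in the Appendix. ♦

The factor 4 cannot be reduced: with unit costs and $L<4$ we have $U_2\neq E_{NR}$.

For an arbitrary graph, call two non-bridge edges *equivalent* if they are equal or form an edge cut of $G$. Let $s(G)$ be the number of equivalence classes. This number is the dimension of the cycle polytope of $G$ [1]; we include the short argument in the next proof.

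**Theorem 3** *If $L=\infty$, then $\dim Q=|E_{NR}|+s(G)$. Thus $Q$ is full-dimensional if and only if $G$ is 3-edge-connected.*

**Proof:** For $e\in E_{NR}$, take a non-required path from the depot, stopped at the first endpoint of $e$ that it meets. Traversing it twice, with and without two copies of $e$, shows that the unit vector of $y_e$ belongs to $\operatorname{lin}Q$ in the coordinates $(o,y)$.

Every edge set $C$ with even degrees equals $\{e:o_e=1\}$ for some tour: take $C$ once and $E_{NR}\setminus C$ twice. Hence $\dim Q-|E_{NR}|$ is the rank of the functions $o_e$ on the binary cycle space of $G$.

Each function $1-2o_e$ is a character of this group, and distinct characters are linearly independent. The character of $e$ is trivial exactly when $e$ is a bridge. Two distinct edges have the same character exactly when they form a cut. The rank is therefore $s(G)$. ♦

### 3.2 The LC K-RPP polytope

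By the *directions* of a polytope we mean the linear space spanned by the differences of its points. *Block $k$* is the set of coordinates of drone $k$.

**Theorem 4** *Let $K\ge\kappa+1$.*

1. *The affine hull of $P$ is $(\operatorname{lin}Q)^K$, and so $\dim P=K\dim Q$.*
2. *Every inequality (4) induces a facet of $P$.*
3. *If $az^k\ge\alpha$ induces a facet of $P$, then $az\ge\alpha$ induces a facet of $Q$. The converse holds if $K\ge\kappa+2$, and also if some tight tour belongs to a solution with $\kappa$ drones.*

**Proof:** 1. Any one drone may perform an arbitrary feasible tour while the others perform a fixed solution. Hence the directions of $P$ contain $\operatorname{lin}Q$ in every block. Since $P\subseteq(\operatorname{lin}Q)^K$, the claim follows.

2. Fix $e\in E_R$. Replacing traversals of $e$ by $e'$, we obtain $K-1$ feasible tours that service $E_R$ and service $e$ exactly once. In the same way we obtain $K-1$ feasible tours that service exactly $E_R\setminus\{e\}$. Complete the first family by any feasible tour with $x_e=0$, and the second by any feasible tour with $x_e=1$. In every order of the drones, these solutions satisfy (4) with equality.

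Thus, in each block, the directions of the face contain all feasible tours with $x_e=0$ and all differences of feasible tours with $x_e=1$. These vectors span $\{z\in\operatorname{lin}Q:x_e=0\}$, which has dimension $\dim Q-1$. Changing the drone that services $e$ gives $K-1$ further directions, independent on the coordinates $x_e^1,\dots,x_e^K$. The face therefore has dimension at least $K\dim Q-1$. It is proper because the affine hull of $P$ contains $0$.

3. Since drone $k$ can perform any feasible tour, the inequality is valid for $P$ exactly when it is valid for $Q$. Let $\widehat\Phi$ and $\Phi$ be the respective faces. One is proper exactly when the other is. Taking $k=1$, we have $\widehat\Phi\subseteq\Phi\times Q^{K-1}$, which proves the first assertion.

Now let $\Phi$ be a facet. As in part 1, the directions of $\widehat\Phi$ contain those of $\Phi$ in block 1. Under either hypothesis, there is a tour $z_0\in\Phi$ that services $E_R$ together with $K-2$ other feasible tours. If drone 1 performs $z_0$, any chosen second drone is free. The directions of $\widehat\Phi$ therefore contain $\operatorname{lin}Q$ in every other block, and $\widehat\Phi$ is a facet. ♦

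**Corollary 1** *If $K\ge\kappa+1$, the dimension and affine hull of $P$ can be computed in polynomial time, and for metric instances*

$$\dim P=K\big(|U_1|+|U_2|+|V|-1-\gamma\big).$$

*If $L=\infty$ and $K\ge2$, then $\dim P=K(|E_{NR}|+s(G))$, and $P$ is full-dimensional if and only if $G$ is 3-edge-connected.*

*If $K\ge\kappa+2$, one can decide in polynomial time whether a given variable bound, inequality (5) or connectivity inequality (2) induces a facet of $P$.*

**Proof:** Combine Theorems 1–4. A tour makes at most three traversals in a bundle, and a tour that is tight for (2) makes at most two in $\delta(S)$. So Theorem 1 applies with $r=5$. ♦

The hypotheses on $K$ can be certified by any solution, for instance a heuristic one, with $K-1$ or $K-2$ drones, respectively. Even for $L=\infty$ the corollary extends [6, Theorem 9]. For example, if all the edges of a cycle are required, then $G$ is 3-edge-connected although $(V,E_{NR})$ is not.

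Unless P = NP, the spare drone cannot be dispensed with.

**Theorem 5** *Computing $\dim P$ is NP-hard, even for metric instances with $K=4$ that are given together with a solution.*

**Proof:** Take an instance of PARTITION [15], consisting of positive integers $a_1,\dots,a_m\le M$ with sum $2M$. Put $a_0=M$. Create vertices $v_0,\dots,v_m$, and join each $v_i$ to the depot by a required edge $e_i$ and its parallel edge, both of cost $a_i$. Give the non-required edge $v_iv_j$ cost $a_i+a_j$, and let $L=2M$.

A drone can service $\{e_i:i\in I\}$ if and only if $\sum_{i\in I}a_i\le M$. Four drones suffice. Assign to them, respectively, $a_0$, the longest prefix of $a_1,\dots,a_m$ with sum at most $M$, the next item, and the remaining items.

If a partition exists, then $\kappa=3$ and $\dim P=4\dim Q$ by Theorem 4. Suppose that none exists. A drone servicing $e_0$ services nothing else, so two drones cannot both service $e_0$. Hence $\sum_kx^k_{e_0}=1$ on $P$. This equation fails at $0\in(\operatorname{lin}Q)^4$, so $\dim P<4\dim Q$. Since $\dim Q$ is computable in polynomial time, $\dim P$ decides the instance. ♦

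Unused range can partly replace the spare drone. Call a partition of $V$ *admissible* if each part $S$ is a single vertex or has $(S,E_{NR}(S))$ 3-edge-connected. Its *width* is the least number $D$ such that:

- (W1) Every edge of $G$ costs at most $D$.
- (W2) Any two vertices of a part $S$ are joined by a path in $E_{NR}(S)$ of cost at most $D$.
- (W3) For each part $S$ and each $e\in E_{NR}(S)$, the endpoints of $e$ are joined by two edge-disjoint paths in $E_{NR}(S)\setminus\{e\}$, each of cost at most $2D$.

The width is finite by Menger's theorem. In a metric instance, a partition is admissible exactly when no part has two or three vertices, and then $D=\max_ec_e$.

**Lemma 2** *Let $S$ be a part of an admissible partition of width $D$. Let $z$ be a tour that visits $S$, where the depot always counts as visited, and let $A\subseteq E(S)$ be a set of edges traversed by $z$. Let $Z$ be the set of tours of length at most $c(z)+6D$ that agree with $z$ outside $E(S)$ and traverse all the edges of $A$. If a linear form $b$ is constant on $Z$, then its terms on $E(S)$ form a linear combination of the variables $x_f$, $f\in A$.*

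**Proof:** Given in the Appendix. ♦

**Theorem 6** *Let $K\ge2$, let $(V,E_{NR})$ be 3-edge-connected, and let $D$ be the width of the partition $\{V\}$. If some solution has all its tours of length at most $L-6D$, then $P$ is full-dimensional.*

**Proof:** We may assume that this solution $(z^1,\dots,z^K)$ services each required edge exactly once. Let $A_k$ be the set of required edges in $z^k$. Consider an equation valid for $P$, and let $b^k$ be its linear form on block $k$.

By Lemma 2 with $S=V$, the form $b^k$ is a combination of the variables $x_f$, $f\in A_k$. Exchanging the tours of drones $k$ and $j\ne k$ shows that it is also a combination of the variables $x_f$, $f\in A_j$. The two sets are disjoint, so $b^k=0$. ♦

For $L=\infty$, Theorem 4 transfers all facets of $Q$ when $K\ge3$. Under the connectivity assumption of [6], the case $K=2$ has just one type of exception.

**Theorem 7** *Let $L=\infty$ and $K=2$, and let $(V,E_{NR})$ be 3-edge-connected. A facet-inducing inequality of $Q$, written for one drone, induces a facet of $P$ if and only if it is not a multiple of $x_e\ge0$ with $e\in E_R$.*

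**Proof:** Both polytopes are full-dimensional. For $e\in E_R$, the equation $x_e^1=0$ forces $x_e^2=1$, so it does not define a facet of $P$.

Let $\Phi$ be any other facet of $Q$, imposed on drone 1. Fixing for drone 2 a tour that services $E_R$ gives $n-1$ independent directions in block 1. It remains to show that the projection of the face on block 2 has dimension $n$.

This projection contains all tours that service $E_R$. By Lemma 2 with $S=V$ and $A=E_R$, their affine hull is $\{z:x_e=1\ \forall e\in E_R\}$. For each $e\in E_R$, some tour of $\Phi$ services $e$. Hence the projection also contains a tour that services exactly $E_R\setminus\{e\}$, and its dimension is $n$. ♦

**Note 1** Theorem 14 of [6], on the inequalities $x_e^k\ge0$ for $e\in E_R$, therefore needs the assumption $K\ge3$.

### 3.3 Facets for a finite range

Besides (2), we consider three families of inequalities that are known to hold for all tours ([8] and [6, Section 3.2]). We omit the index of the drone. One lemma handles all four families.

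Fix an admissible partition of width $D$, and call the edges between different parts *links*. Fix also some *selected* edges inside the parts, at most one in each part and none in the part of the depot. The *outer variables* are the variables of the links and the variables $x_f$ of the selected edges.

A *skeleton* is a multiset $\sigma$ of links and selected edges with the following properties:

- Non-required links occur at most twice, and all other edges at most once.
- When each part is shrunk to a node, $\sigma$ forms a closed walk from the part of the depot. Selected edges become loops, and the walk may be empty.
- It contains the selected edge, if there is one, of every part that it visits.

We write skeletons as sums of edges, and $|\sigma|$ counts multiplicities. A skeleton assigns values to the outer variables. Joining its consecutive edges, and the depot, by paths as in (W2) gives a closed walk in $G$. By Lemma 1 we obtain a tour of length at most $(2|\sigma|+1)D$ with the same values of the outer variables. We call this tour a *realization* of $\sigma$.

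**Lemma 3** *Let $az\ge\alpha$ be a valid inequality for $Q$ in the outer variables, and suppose that some feasible tour is not tight. Let $\Sigma$ be a family of tight skeletons of size at most $m$ such that:*

1. *every part is visited by a member of $\Sigma$ of size at most $m_0$;*
2. *every linear equation in the outer variables that holds on $\Sigma$ is a multiple of $az=\alpha$.*

*If $L\ge\max\{2m+1,\,2m_0+7\}D$, then $Q$ is full-dimensional and the inequality induces a facet of $Q$. If moreover $K\ge\kappa+2$, it induces a facet of $P$ for each drone.*

**Proof:** Suppose that $b(z)=\beta$ for all tight feasible tours. Given a part $S$, let $z$ be a realization of a member of $\Sigma$ of size at most $m_0$ that visits $S$. Let $A$ consist of the selected edge of $S$, if there is one.

The tours in the set $Z$ of Lemma 2 have the same outer variables as $z$, and length at most $(2m_0+7)D$. They are therefore tight and feasible. Applying Lemma 2 to every part shows that $b$ involves only outer variables.

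All members of $\Sigma$ have feasible realizations, so $(b,\beta)$ is a multiple of $(a,\alpha)$. Thus the face has dimension $n-1$, and the tour that is not tight lies outside its affine hull. The assertion about $P$ follows from Theorem 4. ♦

In Theorems 8–11, $D$ is the width of the partition in the statement. In their proofs, $b=\beta$ denotes an equation in the outer variables that holds on the skeletons listed.

#### 3.3.1 Connectivity inequalities

**Theorem 8** *Let $S\subseteq V\setminus\{1\}$ and $f\in E(S)$. Suppose that $\{S,V\setminus S\}$ is admissible, $|\delta(S)|\ge3$ and $L\ge13D$. Then inequality (2) induces a facet of $Q$, and of $P$ if $K\ge\kappa+2$.*

**Proof:** Select $f$. Take the empty skeleton, the skeletons $2g+f$ for $g\in\delta_{NR}(S)$, and the skeletons $g+h+f$ for distinct $g,h\in\delta(S)$. All are tight.

Let $-2\lambda$ be the coefficient of $x_f$ in $b$. We obtain $\beta=0$, $B_g=2\lambda$ and $b_g+b_h=2\lambda$. Since $|\delta(S)|\ge3$, every $b_g$ equals $\lambda$. As $x+y=o+2y$, the equation is a multiple of (2) written with equality.

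A round trip that reaches a non-required link within $V\setminus S$, crosses it and returns at once has length at most $4D$ and is not tight. Lemma 3 applies with $m=m_0=3$. ♦

**Note 2** A condition on $L$ is needed even when $P$ is full-dimensional. Take a metric instance with unit costs, $|V|\ge5$, $S=V\setminus\{1\}$, $4\le L<6$ and $K\ge\kappa+2$. By Theorems 2 and 4, $P$ is full-dimensional. Let $g\in E_{NR}(S)$ have no endpoint in common with $f$. A tight tour with $y_g=1$ crosses $\delta(S)$ exactly twice. Its walk inside $S$ contains $f$, two copies of $g$ and at least one more edge, so its length is at least 6. Hence the face lies in $y_g=0$, and a facet of the relaxation fails to be a facet of $P$.

#### 3.3.2 Parity inequalities

For $\emptyset\ne S\subsetneq V$ and $F\subseteq\delta(S)$ with $|F|$ odd, the parity inequality is

$$o(\delta(S)\setminus F)+|F|-o(F)\ge1.\tag{6}$$

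**Theorem 9** *Suppose that $\{S,V\setminus S\}$ is admissible, $|\delta(S)|\ge3$ and $L\ge(2|F|+9)D$. Then (6) induces a facet of $Q$, and of $P$ if $K\ge\kappa+2$.*

**Proof:** No edge is selected. Take the tight skeletons $F\triangle\{g\}$ for $g\in\delta(S)$. For each $g\in\delta_{NR}(S)$, take also the tight skeleton $(F\setminus\{h\})+2g$, where $h=g$ if $g\in F$, and $h$ is any edge of $F$ otherwise. Skeletons of the second kind exist and visit both parts.

Comparing $(F\setminus\{h\})+2g$ with $F\setminus\{h\}$ gives $B_g=0$. Put $\lambda=\beta-\sum_{g\in F}b_g$. The skeletons of the first kind give $b_g=\lambda$ for $g\notin F$ and $b_g=-\lambda$ for $g\in F$. Then $\beta=\lambda(1-|F|)$, so the equation is a multiple of (6) written with equality.

The symmetric difference of $F$ with three distinct links is a skeleton that is not tight. It has a realization of length at most $(2|F|+7)D$. Lemma 3 applies with $m=m_0=|F|+1$. ♦

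Every tight tour traverses at least $|F|-1$ edges of $F$. Unit costs therefore show that the bound has to grow linearly with $|F|$.

#### 3.3.3 p-connectivity inequalities

Let $\{S_0,\dots,S_p\}$ be a partition of $V$ with $p\ge2$ and $1\in S_d$. Select an edge $e_i\in E(S_i)$ for each $i\ne d$. The $p$-connectivity inequality is

$$(x+y)(\delta(S_0))+2\sum_{1\le i<j\le p}x(S_i:S_j)\ge2\sum_{i\ne d}x_{e_i}.\tag{7}$$

**Theorem 10** *Suppose that the partition is admissible, that $|(S_0:S_i)|\ge2$ for $i=1,\dots,p$, and that $V\setminus S_0$ induces a connected graph. Suppose also that $L\ge19D$, or that $d=0$ and $L\ge13D$. Then (7) induces a facet of $Q$, and of $P$ if $K\ge\kappa+2$.*

**Proof:** Given in the Appendix. ♦

The factors 19 and 13 do not depend on $p$, so no drone has to be able to visit all the parts. Unlike in [6, Theorem 18], the selected edges need not be required.

#### 3.3.4 K-C inequalities

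Let $\{S_0,\dots,S_q\}$ be a partition of $V$ with $q\ge3$, and let $F\subseteq(S_0:S_q)$ be nonempty and of even size. For $1\le i\le q-1$, select an edge $e_i\in E(S_i)$, unless $1\in S_i$. In that case $x_{e_i}$ stands for the constant 1. In the coordinates $(o,y)$, the K-C inequality is

$$
\begin{aligned}
&(q-2)\Big(o\big((S_0:S_q)\setminus F\big)+|F|-o(F)\Big)\\
&\qquad+\sum_{\substack{0\le i<j\le q\\(i,j)\ne(0,q)}}\Big((j-i)\,o(S_i:S_j)+2y(S_i:S_j)\Big)\ \ge\ 2\sum_{i=1}^{q-1}x_{e_i}.
\end{aligned}\tag{8}
$$

**Theorem 11** *Suppose that the partition is admissible, that $|(S_{i-1}:S_i)|\ge2$ for $i=1,\dots,q$, and that $L\ge(2|F|+6q)D$. Then (8) induces a facet of $Q$, and of $P$ if $K\ge\kappa+2$.*

**Proof:** Given in the Appendix. ♦

The conditions $|F_R|\ge2$ and $e_i\in E_R$ of [6, Theorem 19] are not needed. For $L=\infty$, Theorems 8–11, together with Theorem 7 when $K=2$, contain Theorems 16–19 of [6].

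## 4 Conclusions

The length constraints of the LC K-RPP can be kept in a polyhedral study when the fleet has some slack. One spare drone makes the dimension computable in polynomial time on every connected graph, whereas the general problem is NP-hard. With two spare drones, the connectivity, parity, $p$-connectivity and K-C inequalities used in the branch-and-cut algorithm of [6] induce facets of the constrained polytope, under explicit conditions on the partition and the range.

Our facet theorems do not cover the minimum fleet $K=\kappa$, and they cover $K=\kappa+1$ only in part. We do not claim that the constants in Theorems 8–11 are optimal. For the connectivity inequalities, the best constant lies between 6 and 13. It also remains to decide when the max-length inequalities of [6] that involve several drones induce facets.

## A Appendix: Deferred proofs

### Proof of Theorem 1

The first assertion is the case $a=0$, $\alpha=0$, $r=0$ of the second.

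*A linear encoding of walks.* The *state* of a bundle is the list of multiplicities of its edges. A pair has six states and a single edge has three. For a walk $W$ from the depot, let $h(W)\in\{0,1\}^{3|E|}$ have one entry for each bundle and each of its states. The entry equals 1 if the bundle is in that state in $z(W)$.

Traversing an edge $e$ applies a fixed map to the states of one bundle. Hence there is a matrix $T_e$, independent of $W$, such that $h(We)=T_eh(W)$. Moreover, $(1,z(W))$ is a linear function of $h(W)$.

*An auxiliary digraph.* Its nodes are the pairs $(v,s)$, where $v\in V$ and $s$ is a sequence of at most $r$ edges of active bundles. Each edge $e=vw$, in each direction, gives the following arcs of cost $c_e$:

- from $(v,s)$ to $(w,s)$, if the bundle of $e$ is not active;
- from $(v,s)$ to $(w,se)$, if it is active and $|s|<r$.

For fixed $r$ this digraph has polynomial size. Its walks from $(1,\emptyset)$ correspond to the walks in $G$ from the depot with at most $r$ traversals in active bundles.

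The sequence $s$ determines the states of the active bundles, and hence the value $az(W)$. Call $(1,s)$ *final* if this value is $\alpha$. By Lemma 1 and the hypothesis on $r$, the tight feasible tours are exactly the vectors $z(W)$ such that $c(W)\le L$ and $W$ ends at a final node.

*The algorithm.* Start with a queue containing the empty walk at $(1,\emptyset)$. While the queue is nonempty, remove a cheapest walk $W$ from it. *Keep* $W$ if $c(W)\le L$ and $h(W)$ is not in the span of the vectors of the walks already kept at the same end node. If $W$ is kept, insert all its extensions by one arc into the queue.

At most $3|E|$ walks are kept at each node, and every prefix of a kept walk is kept. So the algorithm handles polynomially many walks, each with polynomially many arcs. Its rank tests involve only binary vectors, and it runs in polynomial time. Since costs are nonnegative, walks leave the queue in order of nondecreasing cost.

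*Correctness.* We claim that, whenever $c(W)\le L$, the vector $h(W)$ is a linear combination of vectors of kept walks that have the same end node and cost at most $c(W)$.

We use induction on the number of arcs. The empty walk is kept. Let $W=W_0e$, and write $h(W_0)=\sum_i\lambda_ih(W_i)$ as in the claim. Then

$$h(W)=T_eh(W_0)=\sum_i\lambda_ih(W_ie).$$

Each $W_ie$ was inserted in the queue, ends at the same node as $W$, and costs at most $c(W)$. When it was removed, either it was kept, or its vector was a combination of those of walks already kept at that node. Those walks cost no more than $W_ie$. This proves the claim.

Consequently, the vectors $(1,z(W))$ of the walks kept at final nodes span the same space as the vectors $(1,z)$ of all tight feasible tours. This space determines the affine hull of the face. ♦

### Proof of Theorem 2

We work in the coordinates $(o,y)$. For $v\ne1$, let $g_v$ be the non-required edge $1v$.

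*The coordinates $y$.* A tour that traverses $e=uv$ twice has length at least $2c_e+2\min(\ell_u,\ell_v)$. So $y_e=0$ on $Q$ unless $e\in U_2$.

Conversely, let $e\in U_2$. If $e$ is incident with the depot, the tour $2e$ is feasible. Otherwise, with $\ell_u\le\ell_v$, the tours $2g_u$ and $2g_u+2e$ are feasible. In both cases the unit vector of $y_e$ lies in $\operatorname{lin}Q$. Thus $\dim Q=|U_2|+\dim O$, where $O$ is the span of the vectors $o$ of feasible tours.

*The coordinates $o$.* For $e=uv\in N$, let $\Delta_e$ be the incidence vector of the cycle formed by $e$, $g_u$ and $g_v$, where $g_1$ is omitted. If $e\in U_1$, then $\Delta_e\in O$. If $e\in N\setminus U_1$, no feasible tour uses $e$.

Given a feasible tour, let $C=\{e\in N:o_e=1\}$, and define $\rho(C)\in\mathbb R^{V\setminus\{1\}}$ by $\rho_v(C)=\lfloor\deg_C(v)/2\rfloor$. By parity, $o_{g_v}=1$ exactly when $\deg_C(v)$ is odd. Therefore

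$$o=\sum_{e\in C}\Delta_e-2\sum_{v\ne1}\rho_v(C)\,\mathbf 1_{g_v},$$

where $\mathbf 1$ with a subscript denotes a unit vector. The vectors $\Delta_e$ and $\mathbf 1_{g_v}$ are linearly independent. Hence $\dim O=|U_1|+\dim R$, where $R$ is the span of the vectors $\rho(C)$ of feasible tours.

Let $R'$ be the span of the vectors $\mathbf 1_v$, for marked $v$, and $\mathbf 1_u+\mathbf 1_v$, for edges $uv$ of $H$. We show that $R=R'$.

*The inclusion $R'\subseteq R$.* For an edge $e=uv$ of $H$ with $\ell_u\le\ell_v$, the feasible tour $2g_u+e+e'$ gives $\rho=\mathbf 1_u+\mathbf 1_v$. Under (M1), the feasible tour $g_u+e+f+g_w$ gives $\rho=\mathbf 1_v$.

Under (M2), the tour formed by $2g_v$ and the non-required triangle on $u,v,w$ gives $\rho=\mathbf 1_u+\mathbf 1_v+\mathbf 1_w$. By the triangle inequality, the walks $1,v,u,w,1$ and $1,u,w,v,1$ are no longer than this tour. So $u$ and $w$ satisfy (M1), and again $\mathbf 1_v\in R$.

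*The inclusion $R\subseteq R'$.* Let $C$ come from a feasible tour. Two parallel edges of $C$ form a pair $e,e'$ with endpoints $u,v\ne1$. The tour then has length at least $c_e+c_{e'}+2\min(\ell_u,\ell_v)$, so $uv$ is an edge of $H$. Deleting the pair from $C$ subtracts $\mathbf 1_u+\mathbf 1_v$ from $\rho(C)$.

Let $C'$ be the set left after deleting all such pairs. It suffices to prove that every $v\ne1$ with $\deg_{C'}(v)\ge2$ is marked. Take edges $e=uv$ and $f=vw$ of $C'$ with $u\ne w$, named so that a fixed Euler walk traverses $e$ first. The triangle inequality gives the following bounds.

| Direction of $e$ | Direction of $f$ | Lower bound on the length of the tour |
|---|---|---|
| $u\to v$ | $v\to w$ | $\ell_u+c_e+c_f+\ell_w$ |
| $u\to v$ | $w\to v$ | $\ell_u+c_e+c_{vw}+c_f+\ell_v$ |
| $v\to u$ | $v\to w$ | $\ell_v+c_e+c_{uv}+c_f+\ell_w$ |
| $v\to u$ | $w\to v$ | $2\ell_v+c_e+c_{uw}+c_f$ |

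The second and third bounds are at least the first, so (M1) holds in the first three cases. In the last case, (M2) holds if $u,w\ne1$. If $u$ or $w$ is the depot, then $c_{uw}=\ell_u+\ell_w$ and (M1) holds. Thus $R=R'$.

A vector is orthogonal to $R'$ exactly when it vanishes at the marked vertices and takes opposite values at the endpoints of each edge of $H$. Such vectors form a space of dimension $\gamma$. Hence $\dim R=|V|-1-\gamma$, which proves the formula.

Finally, let $|V|\ge4$ and $L\ge4\max_ec_e$. Then $U_1=N$, $U_2=E_{NR}$, and every $v\ne1$ satisfies (M1). The formula gives $|E|+|E_{NR}|=n$. ♦

### Proof of Lemma 2

Let $W$ be an Euler walk of $z$. All the walks built below use each required edge at most once. The multiplicity of a non-required edge in their tours is therefore 0, 1 or 2 according as its number of traversals is zero, odd, or even and positive. All these tours belong to $Z$.

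*Step 1: $B_e=0$ for $e\in E_{NR}(S)\setminus A$.* If $W$ avoids $e$, take a path as in (W2) from a vertex of $S$ on $W$ towards $e$, and stop it at the first endpoint of $e$. Insert in $W$ a round trip along this path. If $W$ uses $e$, replace each traversal of $e$ by a path as in (W3).

In both cases the new walk $W'$ avoids $e$ and visits one of its endpoints. Insert there two consecutive traversals of $e$, obtaining $W''$. Both walks cost at most $c(z)+4D$. In the coordinates $(o,y)$ their tours differ only in $y_e$, so $B_e=0$.

*Step 2: $b_e=B_e$ for every $e\in E_{NR}(S)$.* Insert in $W$ a round trip in $E_{NR}(S)$ of cost at most $2D$, so that the new walk $W'$ visits an endpoint $u$ of $e$.

For $g\in E_{NR}(S)$, let $w_g$ be the change in $b(z(W'))$ caused by one more traversal of $g$. It equals $b_g$, $B_g-b_g$ or $b_g-B_g$ when the multiplicity of $g$ is 0, 1 or 2, respectively. Multiplicity 0 implies $g\notin A$, and then $B_g=0$ by Step 1. So $w_g=\pm(b_g-B_g)$ in every case.

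Let $\pi_1,\pi_2$ be the paths given for $e$ by (W3). Each of the closed walks $e+\pi_1$, $e+\pi_2$ and $\pi_1+\pi_2$ repeats no edge and costs at most $4D$. Inserting each of them separately in $W'$ at $u$ gives

$$w_e+w(\pi_1)=w_e+w(\pi_2)=w(\pi_1)+w(\pi_2)=0.$$

Hence $w_e=0$, that is, $b_e=B_e$. The terms of $b$ on $e$ thus equal $b_ex_e$, and by Step 1 they vanish unless $e\in A$.

*Step 3: $b_e=0$ for $e\in E_R(S)\setminus A$.* If $W$ uses $e$, replace it by $e'$. Otherwise, insert a round trip in $E_{NR}(S)$ to an endpoint of $e$, together with the closed walk $e+e'$, at an additional cost of at most $4D$.

The variables $x_f$, $f\in A$, remain equal to 1. By Step 2, the contribution of the non-required edges to $b$ does not change. The total change is therefore $\pm b_e$, and it must be zero. ♦

### Proof of Theorem 10

Consider the multisets below. Here $i,j\ge1$ are distinct, $g$ and $h$ are distinct edges of $(S_0:S_i)$, $\bar g\in(S_0:S_j)$ and $t\in(S_i:S_j)$. Edges taken twice are non-required.

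- (i) $2g+e_i$.
- (ii) $g+h+e_i$.
- (iii) $g+t+\bar g+e_i+e_j$.
- (iv) $2g+2t+e_i+e_j$.

*Case $d=0$.* These multisets are tight skeletons. Let $\Sigma$ consist of them and the empty skeleton. We can take $m=6$ and $m_0=3$.

*Case $d\ne0$.* There is no selected edge in $S_d$, and we let the symbol $e_d$ stand for $e_0$. The listed multisets that visit $S_d$ are then tight skeletons. Fix $g_d\in(S_0:S_d)_{NR}$. Each remaining multiset becomes a tight skeleton when $2g_d+e_0$, which is itself of type (i), is added to it. Let $\Sigma$ consist of all these skeletons and the empty one. We can take $m=9$ and $m_0=6$.

In both cases the empty skeleton gives $\beta=0$, and it follows that $b$ vanishes on all the multisets (i)–(iv). For $i\ge1$, let $-2\lambda_i$ be the coefficient of $x_{e_i}$ in $b$. Then

$$B_g=2\lambda_i,\qquad b_g+b_h=2\lambda_i,$$

$$b_g+b_t+b_{\bar g}=2\lambda_i+2\lambda_j,\qquad B_g+B_t=2\lambda_i+2\lambda_j .$$

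Since $p\ge2$ and $V\setminus S_0$ induces a connected graph, every $S_i$ with $i\ge1$ is adjacent to another such part. The third equation then shows that $b_g$ is constant on $(S_0:S_i)$. By the second equation $b_g=\lambda_i$, and hence $b_t=\lambda_i+\lambda_j$.

Any two adjacent parts are joined by a non-required link. For a non-required $t\in(S_i:S_j)$, the first and fourth equations give $B_t=2\lambda_j$. Exchanging $i$ and $j$ gives $B_t=2\lambda_i$. By connectivity, all the $\lambda_i$ are equal. Thus the equation is a multiple of (7) written with equality.

A round trip that reaches a non-required link within $S_d$, crosses it and returns at once has length at most $4D$ and is not tight. Lemma 3 applies, with the bound $13D$ if $d=0$ and $19D$ otherwise. ♦

### Proof of Theorem 11

For $i=1,\dots,q$, call $(S_{i-1}:S_i)$ *gap $i$*. A *pair* in a gap consists of two different edges of the gap, or of two copies of one of its non-required edges. A *chord* is a link in $(S_i:S_j)$ with $j-i\ge2$ and $(i,j)\ne(0,q)$. It *spans* the gaps $i+1,\dots,j$, and there is at least one gap that it does not span.

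Let $\Sigma$ contain all skeletons of the following types, each completed with the selected edges of the parts that it visits.

- (i) $F$, and a pair in every gap but one.
- (ii) For a selected edge $e_i$: the set $F$, and a pair in every gap other than $i$ and $i+1$.
- (iii) For $g\in(S_0:S_q)$: the set $F\triangle\{g\}$, and one edge in each gap.
- (iv) For $g\in(S_0:S_q)_{NR}$: the multiset $(F\setminus\{h\})+2g$, and one edge in each gap. Here $h=g$ if $g\in F$, and $h$ is any edge of $F$ otherwise.
- (v) For a chord $t$: the multiset $F+t$, one edge in each gap spanned by $t$, and a pair in all but one of the other gaps.
- (vi) For a non-required chord $t$: the multiset $F+2t$, and a pair in every gap except one that $t$ spans and one that it does not span.

After shrinking, all these multisets are even and connected. Type (ii) visits every part except $S_i$, which does not contain the depot, and both sides of (8) equal $2(q-2)$. The other types visit all the parts, and both sides equal $2(q-1)$. So all are tight skeletons.

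Their sizes are at most $m=|F|+3q-3$. A skeleton of type (iii) with $g\in F$ visits all the parts and has size at most $m_0=|F|+2q-2$.

Every pair contributes 2 to the left-hand side of (8). After subtracting from $b=\beta$ a multiple of (8) written with equality, we may therefore assume that $b$ vanishes on one pair in gap 1. We show that then $b=0$ and $\beta=0$.

Compare two skeletons of type (i) that omit different gaps and agree elsewhere. They show that any two pairs in different gaps have the same value. Hence all pairs have value zero. Two skeletons of type (iii) that differ in one gap show that $b_g$ is constant on each gap. Each gap has at least two edges, so all the coefficients $b_g$ and $B_g$ of edges in gaps vanish.

Comparing types (i) and (ii) now shows that the coefficient of each selected variable $x_{e_i}$ is zero. Thus $\beta=\sum_{g\in F}b_g$. Types (v) and (vi) give $b_t=0$ and $B_t=0$ for the chords. Type (iii) gives $b_g=0$ for all $g\in(S_0:S_q)$, so $\beta=0$. Type (iv) then gives $B_g=0$ for the non-required edges of $(S_0:S_q)$.

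Finally, the skeleton formed by $F$, a pair in every gap and all the selected edges is not tight. It has a realization of length at most $(2|F|+6q-1)D$. Since $q\ge3$, both $2m+1$ and $2m_0+7$ are at most $2|F|+6q$, and Lemma 3 applies. ♦
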